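# On the Power of Exact Proximal Oracles in Finite-Sum Nonconvex–Strongly-Concave Minimax Optimization with Private Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial training each example has its own adversary, so each component of the finite sum has a private dual variable. Peng, Tang and Jia proved that exact component proximal steps give no polynomial speedup for nonconvex–strongly-concave finite sums with a shared dual variable. We show that this conclusion fails for private dual variables, and we determine the speedup for every choice of step sizes. Consider $n\ge2$ components with smoothness $L$ and condition number $\kappa\ge1$, a primal gap $\Delta$, and $S=L\Delta/\varepsilon^2$ above a universal constant. An algorithm may use gradients and exact proximal steps whose primal and dual step sizes $(\gamma,\sigma)$ lie in an arbitrary given set. Only the number $\vartheta=\min\{n,\,1+\sup(L\gamma+1/(L\sigma))^{-1}\}$ matters. Every randomized adaptive algorithm needs

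$$\Omega\Big(\sqrt{1+\kappa/\vartheta}\,\big(n+\min\{n,\sqrt{n\kappa}\}\,S\big)\Big)$$

expected queries to find an $\varepsilon$-stationary point of the value function, and this rate is attained up to a factor $\log^2(2n\kappa)$. The speedup can reach $\sqrt{\min\{n,\kappa\}}$. A short dual step removes it, and so does a long primal step. It disappears for all step sizes when two components share each dual variable.

**Keywords:** minimax optimization, oracle complexity, proximal methods, randomized lower bounds, adversarial training

## 1 Introduction

Adversarial training perturbs every training example separately (Madry et al., 2018). With a sufficiently strong quadratic penalty on the perturbations, each inner problem is strongly concave (Sinha et al., 2018). The result is the nonconvex–strongly-concave (NC–SC) problem

$$\min_x V(x),\qquad V=\frac1n\sum_{i=1}^nV_i,\qquad V_i(x)=\max_y f_i(x,y),\tag{1}$$

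where each $f_i$ is $L$-smooth and $\mu$-strongly concave in $y$. Write $\kappa=L/\mu$. We call the dual variables *private*, since each occurs in one component.

For a dual variable shared by all components, Peng, Tang and Jia (2026a) determine the complexity $n+\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}S$ up to logarithms. Their lower bound allows exact component proximal steps, and their upper bound uses only gradients, so proximal access gives no polynomial gain. Their instances scatter the edges of a dual path among many components, which stops each proximal step at an edge that it does not own. This is impossible in (1), where one component contains the whole path.

We show that proximal access does help in (1), by an amount that depends on the step sizes. Define the *effective step* of a query with primal step $\gamma$ and dual step $\sigma$ by

$$\theta(\gamma,\sigma)=\Big(L\gamma+\frac1{L\sigma}\Big)^{-1}\in[0,\infty].$$

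Let $\theta$ be its supremum over the available steps, and put $\vartheta=\min\{n,1+\theta\}$. Up to logarithms, the complexity is

$$\mathcal R(\vartheta)=\sqrt{1+\kappa/\vartheta}\,\big(n+\min\{n,\sqrt{n\kappa}\}\,S\big).\tag{2}$$

The gain over gradients is therefore of order $\sqrt{\min\{\vartheta,\kappa\}}$. Table 1 gives examples. In its third row, each query solves an ill-conditioned saddle problem exactly, and yet there is no gain.

| Oracle added to gradients | Steps | $\vartheta$ | Complexity for $\kappa\ge n$ |
|---|---|---|---|
| None | – | $1$ | $n\sqrt\kappa\,S$ |
| Peng–Tang–Jia oracle, Euclidean dual norm | $\sigma=\gamma$ | $\asymp1$ | $n\sqrt\kappa\,S$ |
| Proximal map of $V_i$ at a fixed long step | $\gamma=\frac1{2L}$, $\sigma=\infty$ | $\asymp1$ | $n\sqrt\kappa\,S$ |
| Peng–Tang–Jia oracle, empirical dual norm | $\sigma=n\gamma$ | $\asymp\sqrt n$ | $n^{3/4}\sqrt\kappa\,S$ |
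| Best response | $\gamma=0$, $\sigma=\infty$ | $n$ | $\sqrt{n\kappa}\,S$ |
| All proximal steps | all | $n$ | $\sqrt{n\kappa}\,S$ |

*Table 1: Special cases of Theorems 1 and 2. The lower bounds have no logarithmic loss.*

Why should a long primal step be weak? Take two *twin* components that contain the terms $+L\langle s,y\rangle$ and $-L\langle s,y\rangle$, where $s$ is an extra primal variable. In the mean, their forces on $s$ cancel. A proximal query sees only one twin, and minimizing over $s$ then adds dual curvature of order $L^2\gamma$. The total dual regularization is of order $1/\sigma+L^2\gamma\ge L/\theta$. Under this regularization, a force travels only about $1+\sqrt\theta$ nodes along a path of stiffness $L$. Our instances have $M\asymp1+\min\{1,\sqrt{\kappa/n}\}S$ stages, and each stage hides about $n$ paths with $\sqrt\kappa$ nodes. The cost is thus of order

$$M\cdot n\cdot\max\Big\{1,\frac{\sqrt\kappa}{1+\sqrt\theta}\Big\}.$$

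The variable $s$ also explains why the gain saturates at $\vartheta=n$. It can tie the dual variables of the twins together tightly enough to carry a path of length $\sqrt{\kappa/n}$ whose edges alternate between them.

## 2 Models and Main Results

### 2.1 Private Dual Variables and Step Menus

Let $F(x,y_1,\dots,y_n)=\frac1n\sum_if_i(x,y_i)$. The class $\mathcal F_1(n,L,\mu,\Delta)$ consists of the problems (1), in all finite dimensions, such that every $f_i$ has an $L$-Lipschitz joint gradient and is $\mu$-strongly concave in $y$, and

$$V(0)-\inf V\le\Delta,\qquad\|\nabla F(0)\|^2\le2L\Delta.\tag{3}$$

A query specifies an index $i$, a center $(\bar x,\bar y)$, and steps $(\gamma,\sigma)\in[0,\infty)\times[0,\infty]$. The oracle returns a saddle point $(x^+,y^+)$ of

$$f_i(x,y)+\frac{\|x-\bar x\|^2}{2\gamma}-\frac{\|y-\bar y\|^2}{2\sigma},\tag{4}$$

together with the value and gradient of $f_i$ there. A zero step freezes its variable at the center, and $\sigma=\infty$ removes the dual regularizer. Thus $(0,0)$ is a first-order query. A query is *legal* if $\gamma=0$, or if (4) is convex in $x$ and has a saddle point. Illegal queries are refused. Every query costs one unit.

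A *menu* is any set of step pairs containing $(0,0)$, and $\theta$ is the supremum of the effective step over the menu. An algorithm chooses its queries, stopping time and output as measurable functions of its transcript and a random seed, with steps from the menu. We call it *$\varepsilon$-accurate* if, on every instance, it stops almost surely and

$$\mathbb P\big(\|\nabla V(x_{\rm out})\|\le3\varepsilon\big)\ge2/3.$$

By Markov's inequality, $\mathbb E\|\nabla V(x_{\rm out})\|\le\varepsilon$ is sufficient. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

**Theorem 1 (Lower bound for every menu).** *There is a universal $S_0$ with the following property. For $n\ge2$, $\kappa\ge1$, $S\ge S_0$ and every menu, each $\varepsilon$-accurate algorithm on $\mathcal F_1(n,L,\mu,\Delta)$ has worst-case expected cost at least $c\,\mathcal R(\vartheta)$. The hard instances have dimension polynomial in $n,\kappa,S$ and a unique response to every legal query.*

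**Theorem 2 (Matching upper bound).** *For $n\ge1$, $\kappa\ge1$, $S\ge1$ and every menu, there is an algorithm on $\mathcal F_1(n,L,\mu,\Delta)$ with $\mathbb E\|\nabla V(x_{\rm out})\|^2\le\varepsilon^2$ and expected cost at most $C\,\mathcal R(\vartheta)\log^2(2n\kappa)$.*

The speedup requires the dual variables to be fully private. For even $n$, define $\mathcal F_2$ like $\mathcal F_1$, but with $F=\frac1n\sum_if_i(x,y_{\lceil i/2\rceil})$ and $V(x)=\max_{y_1,\dots,y_{n/2}}F$. The oracle still acts on one component.

**Theorem 3 (No speedup under pairwise sharing).** *For even $n\ge2$, $\kappa\ge1$ and $S\ge S_0$, each $\varepsilon$-accurate algorithm on $\mathcal F_2(n,L,\mu,\Delta)$ has worst-case expected cost at least $c\,\mathcal R(1)$, even if all steps are allowed. Gradients alone attain $C\,\mathcal R(1)\log^2(2n\kappa)$.*

Appendices A–D prove the lower bounds, and Appendix E proves the upper bounds.

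### 2.2 Comparison with Prior Assumptions

*Class and initialization.* Condition (3) is the normalized start of Peng et al. (2026a). After stacking the dual variables, $\mathcal F_1$ is a subclass of their class with strong concavity $\mu/n$. Their theorem concerns the worst case over the larger class, so our results are consistent with it.

*Oracle.* Their oracle uses one step for both variables, so its strength depends on how the stacked dual variable is normed. The Euclidean norm gives $\sigma=\gamma$ and $\theta=1/2$. In the empirical norm $(\frac1n\sum_i\|y_i\|^2)^{1/2}$, the mean $F$ is $L$-smooth and $\mu$-strongly concave. This norm gives $\sigma=n\gamma$ and $\theta=\sqrt n/2$. One of their calls amounts to at most two of ours, which yields the following consequence.

**Corollary 4 (The Peng–Tang–Jia oracle).** *On $\mathcal F_1$, up to logarithmic factors, the oracle of Peng et al. (2026a) improves on gradients by the factor $\min\{\sqrt\kappa,n^{1/4}\}$ in the empirical dual norm. It gives no improvement in the Euclidean dual norm.*

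## 3 Technical Overview

### 3.1 Parallel Paths and Gates

Each stage gives one hidden path to every pair of twins. When the gate of the preceding stage opens, it pushes on the first node of each path and fills the path to norm about $\sqrt\kappa$. Public bilinear terms pass these vectors to orthogonal primal blocks, with weight of order $1/n$ each. The total force has size $\lambda\asymp\min\{1,\sqrt{\kappa/n}\}$, which allows about $1+\lambda S$ stages. The next gate opens only when the primal block is correlated with the sum of all hidden axes of the stage. An algorithm must therefore discover a constant fraction of them.

### 3.2 Finite Propagation of an Exact Response

On a quadratic path, one proximal response has a nonzero coordinate at every node. Our edges are flat near zero and carry force at most one. If a force reaches $K$ new nodes, their displacements grow linearly backward from the last one. The regularizer then absorbs a total force of order $K^2/\theta$. Hence $K=O(1+\sqrt\theta)$, however large the query center is (Lemma 9).

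### 3.3 One Barrier for Three Families

The twins either both contain the whole path or receive its even and odd edges. In the second case their dual variables are either private or shared. One estimate for Bregman divergences covers all three variants. It shows that, at an approximately stationary point, the dual maximizers are close to the filled path (Lemma 8).

## 4 Matching Upper Bound

A fixed step pair need not simulate other step pairs cheaply. We therefore change the representation of the problem. Lemma 11 writes $V_i(x)=\max_wh_i(x,w)$ so that one proximal query gives one gradient of $h_i$. For effective step $\theta\ge4$, the new dual condition number is $O(1+\kappa/\theta)$, and the primal smoothness is $O(L\min\{\kappa,\theta\})$. The nonconvexity remains $O(L)$.

For $\kappa\ge n$, we take proximal steps on $V$. Each uses acceleration in $w$ and a finite-sum solver in $x$. For $\kappa<n$, one such step initializes the PAGE method on $V_1,\dots,V_n$, whose gradients are computed by accelerated ascent in $w$.

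## 5 Related Work

The closest work is Peng et al. (2026a). Zhou (2026) proves their rate for zero-respecting gradient methods, and Zhang et al. (2021) and Han et al. (2024) give earlier bounds for restricted algorithms. All of these treat a shared dual variable.

For convex problems with bilinear coupling, Zhang and Xiao (2017) exploit per-example dual proximal steps, and Zhang, Hong and Zhang (2022) prove deterministic lower bounds for proximal methods. For weakly convex finite-sum minimization with $\kappa\ge n$, the rate $\sqrt{n\kappa}\,S$ appears as an upper bound in Lan and Yang (2019) and as a linear-span lower bound in Zhou and Gu (2019). We know of no earlier result that determines the dependence on the two proximal steps.

Several ingredients are borrowed. Randomly rotated chains follow Carmon et al. (2020), and compensated dual paths follow Li et al. (2021a). Flat edges and the even–odd split are due to Woodworth and Srebro (2016). Wu et al. (2026a) use flat edges of bounded slope against gradient queries. Gates whose direction is spread over all components appear in Peng et al. (2026b) and Wu et al. (2026b). From Peng et al. (2026a) we take flat zones that widen with the radius, the cosine coordinate that fixes the legal steps, and the comparison with a censored problem. We add the opposite coupling of twins, the propagation bound for exact responses, and the common barrier.

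In the upper bound, $h_i$ combines an augmented Lagrangian (Rockafellar, 1976) with the saddle envelope studied by Grimmer et al. (2023). Our analysis of PAGE (Li et al., 2021b) adapts the potential of Condat and Richtárik (2025) to inexact gradients.

## 6 Discussion

The conclusion of Peng et al. (2026a) persists when only two components share each dual variable, and it fails for private dual variables. In the private case, best responses already give the largest possible gain.

Our bounds count oracle calls, and an exact proximal call may itself be expensive. We have not optimized the constants, and a factor $\log^2(2n\kappa)$ separates the two bounds. We also do not treat groups whose size lies strictly between $2$ and $n$.

## Appendix A. The Hard Family and Its Geometry

Symbols introduced in Appendices A–D are local to the lower bounds. We work in normalized units until Appendix D.

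### A.1 One Path

Define

$$\psi(t)=\max_{0\le\phi\le1}\big(\phi t-\tfrac12\phi^2\big),\qquad w(v)=\tfrac18\sqrt{1+\|v\|^2}.$$

Then $\psi(t)=0$ for $t\le0$, and $\psi'(t)=\min\{1,t_+\}$. The width $w$ satisfies $w\ge\frac18$, $w>\frac18\|v\|$, $\|\nabla w\|\le\frac18$ and $0\preceq\nabla^2w\preceq\frac18I$.

For orthonormal *axes* $u_1,\dots,u_m\in\mathbb R^D$, let $t_k=t_k(v)=\sqrt m\langle u_k,v\rangle$. For weights $a_0,\dots,a_{m-1}\in[0,2]$ and $g\in\mathbb R$, put

$$E^a(v;g)=\tfrac12\|v\|^2+a_0\,\psi\big(5g-t_1-w(v)\big)+\frac1m\sum_{k=1}^{m-1}a_k\,\psi\big(m(t_k-t_{k+1})-w(v)\big).$$

The term with weight $a_k$ is *edge $k$*. Its *force* $\phi_k$ is $a_k$ times $\psi'$ at its argument, and we set $\phi_m=0$. Write $E$ for unit weights, and let $v^0(g)$ and $\mathcal E(g)$ be the minimizer and minimum of $E(\cdot\,;g)$.

**Lemma 5 (Path energy).**

1. *$E^a-\frac14\|v\|^2$ is jointly convex in $(v,g)$. The derivative $\partial_gE^a$ lies in $[0,10]$ and is $50$-Lipschitz in $g$. For $R\ge m$, the function $(y,g)\mapsto E^a(y/R;g)$ is $C$-smooth.*
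2. *At every point there is $\tau\in[\frac12,1]$ such that*
$$\nabla_vE^a=\tau v-\sqrt m\sum_{k=1}^m(\phi_{k-1}-\phi_k)u_k.\tag{5}$$
3. *$\mathcal E$ does not depend on the axes, $\mathcal E(0)=0$, and $\mathcal E(1)\le5$. Its derivative $\mathcal E'(g)=\partial_gE(v^0(g);g)$ is bounded and Lipschitz, with universal constants.*
4. *$\|v^0(g)\|\le3$ for $g\in[0,1]$, and $\frac1m\sum_kt_k(v^0(1))\ge1$.*

**Proof.** By the definition of $\psi$, the function $E^a-\frac14\|v\|^2$ is a maximum of functions $\frac14\|v\|^2-bw(v)+\text{affine}$ with $0\le b\le4$. Each of these is convex. The bounds on $\partial_gE^a=5\phi_0$ are immediate.

For smoothness, divide the arguments of edges $1,\dots,m-1$ by $\sqrt m$. The resulting vector is $(2m+\frac18)/R$-Lipschitz in $y$. The argument of edge $0$ is $C$-Lipschitz in $(y,g)$. Since $\psi'$ is $1$-Lipschitz and $\nabla^2w$ has total coefficient at most $4$, part 1 follows.

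Differentiation gives (5) with

$$\tau=1-\frac{\phi_0+\frac1m\sum_{k\ge1}\phi_k}{8\sqrt{1+\|v\|^2}}.$$

The function $\mathcal E$ is independent of the axes by rotation invariance. It is convex by part 1, and it is a minimum of functions with curvature at most $25$. Danskin's theorem gives its derivative. Moreover $E(0;0)=0$, and for $g\le1$,

$$\tfrac12\|v^0(g)\|^2\le\mathcal E(g)\le E(0;g)\le\psi(5)=\tfrac92.$$

This proves part 3 and the norm bound in part 4.

At $v^0(1)$ we have $w<\frac12$, and (5) gives $\phi_{k-1}-\phi_k=\tau t_k/m$. Summing yields $\phi_0=\frac\tau m\sum_kt_k$. Suppose that $\phi_0<1$. Then $t_1>\frac72$. If $k<m$, $\phi_{k-1}<1$ and $t_k>0$, then $\phi_k<1$, and hence $t_{k+1}>t_k-\frac3{2m}$. By induction every $t_k$ exceeds $2$. This gives $\phi_0>1$, a contradiction. Thus $\phi_0=1$ and $\frac1m\sum_kt_k=1/\tau\ge1$. ∎

### A.2 Twin Components

Fix $R\ge1$ and an integer $M\ge1$, and set

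$$N=\lfloor n/2\rfloor,\qquad\lambda=\min\{1/400,\,R/\sqrt N\},\qquad\beta=\lambda\sqrt N/R\le1.$$

We use three variants, each only when $m\ge1$.

| Variant | Class | Weights $a_k^\pm$ | Length $m$ |
|---|---|---|---|
| I | $\mathcal F_1$ | $1$ | $\lfloor R\rfloor$ |
| II | $\mathcal F_1$ | $1\pm(-1)^k$ | $\lfloor R/(2000\sqrt N)\rfloor$ |
| III | $\mathcal F_2$ | $1\pm(-1)^k$ | $\lfloor R\rfloor$ |

In variant II, $m\ge1$ forces $\lambda=1/400$.

For each stage $j\in[M]$ and pair $p\in[N]$, draw an independent uniformly random orthonormal system $(u_{j,p,k})_{k\le m}$ in $\mathbb R^D$. Let $E^\pm_{j,p}$ be the path energies with these axes and the weights $a^\pm$. Their average $E_{j,p}$ has unit weights.

The primal variable is $(x,s,\xi)$, where $\xi\in\mathbb R$ and $x,s$ have blocks $x_{j,p},s_{j,p}\in\mathbb R^D$. Write $x_j=(x_{j,p})_p$ and $s_j=(s_{j,p})_p$. The dual variable of a component is $y=(y_1,\dots,y_M)$ with $y_j\in\mathbb R^D$.

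Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac14,\infty)$. Define unit vectors $\mathbf u_j$ and *gates* $g_j$ by

$$\mathbf u_j=\frac{(\sum_ku_{j,p,k})_{p\in[N]}}{\sqrt{Nm}},\qquad q_j(x_j)=\langle\mathbf u_j,x_j\rangle-w(x_j),\qquad g_j=\Gamma(q_j(x_j)),\qquad g_0=1.$$

Each $q_j$ is concave, with $\frac78\le\|\nabla q_j\|\le\frac98$. Let $\rho_j=\lambda$ for $j<M$ and $\rho_M=1$. The twins of pair $p$ are

$$\begin{aligned}f_{p,\pm}={}&\sum_{j=1}^M\Big[\frac{\rho_j}2\|x_j\|^2+\mathcal E(g_{j-1})\Big]-250\lambda\sum_{j=1}^{M-1}g_j+\frac12\|s\|^2+\ell(1-\cos\xi)\\&-\sum_{j=1}^M\Big[E^\pm_{j,p}(y_j/R;\,g_{j-1})+\langle\beta x_{j,p}\mp s_{j,p},\,y_j\rangle\Big].\end{aligned}\tag{6}$$

In variant III the twins share their dual variable. For odd $n$ we add the component $\ell(1-\cos\xi)-\frac12\|y\|^2$. A *censored component* is obtained from (6) by replacing some gates and some edge weights by zero.

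**Lemma 6 (Smoothness and legal steps).** *For a universal choice of $\ell\ge2$, all actual and censored components are $\ell$-smooth and $1/(2R^2)$-strongly concave in $y$. A query is legal exactly when $\gamma\le1/\ell$. Its response is then unique and is characterized by stationarity in the unfrozen variables.*

**Proof.** The gates have universally bounded first and second derivatives. By Lemma 5 and the chain rule, each nonlinear term of (6) other than the cosine is $C$-smooth. Terms of the same type act on disjoint blocks for different $j$. The quadratic and bilinear parts have bounded norm. Hence the part without the cosine is $\ell/2$-smooth for a universal $\ell$. Strong concavity follows from Lemma 5(1).

If $\gamma>1/\ell$, convexity fails at $\xi=\pi$. If $0<\gamma\le1/\ell$, the scalar problem in $\xi$ is coercive and strictly convex, and the remaining problem is strongly convex–strongly concave. If $\gamma=0$, only a strongly concave maximization remains. ∎

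## Appendix B. The Value Function and Its Barrier

The value function is $V=\frac{2N}nW(x,s)+\ell(1-\cos\xi)$, where $W$ is the value function of the mean of the $2N$ twins without the cosine. Let $v^0_{j,p}$ minimize $E_{j,p}(\cdot\,;g_{j-1})$, and put $\mathbf v_j^0=N^{-1/2}(v^0_{j,p})_p$. Lemma 5(4) gives

$$\|\mathbf v^0_j\|\le3,\qquad\text{and}\qquad\langle\mathbf u_j,\mathbf v^0_j\rangle\ge1\ \text{ if }g_{j-1}=1.\tag{7}$$

**Lemma 7 (Initial budgets).** *We have $V(0)-\inf V\le C(\lambda^2+\lambda(M-1))$ and $\|\nabla F(0)\|^2\le C\lambda^2$.*

**Proof.** Evaluate both twins at $y_j=Rv^0_{j,p}$. The terms linear in $s$ cancel, and the path energies cancel $\mathcal E$. Thus

$$W\ge\sum_j\Big[\frac{\rho_j}2\|x_j\|^2-3\lambda\|x_j\|\Big]-250\lambda(M-1)\ge-255\lambda(M-1)-5\lambda^2.$$

At the origin all gates except $g_0$ vanish. Hence $W(0)=0$ in variants I and III. In variant II, $W(0)\le\mathcal E(1)\le C\lambda^2$.

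At the origin each component has zero primal gradient. By (5), its dual gradient has norm at most $2\sqrt m/R\le2$. Therefore $\|\nabla F(0)\|^2\le8/n\le C\lambda^2$. ∎

**Lemma 8 (Terminal barrier).** *If $\langle\mathbf u_M,x_M\rangle\le\|x_M\|/8$, then $\|\nabla V\|>\lambda/12$.*

**Proof.** Since $2N/n\ge2/3$, it suffices to assume $\|\nabla W\|\le\lambda/8$ and prove $\langle\mathbf u_M,x_M\rangle>\|x_M\|/8$.

*Step 1: the dual maximizers.* Let $Rv^\pm_{j,p}$ be the maximizing dual blocks of the twins. They coincide in variant III. Put

$$\mathbf v_j=\frac1{\sqrt N}\Big(\frac{v^+_{j,p}+v^-_{j,p}}2\Big)_p,\qquad d_j=\frac1{2N}\sum_{p,\pm}\partial_gE^\pm_{j,p}(v^\pm_{j,p};g_{j-1})-\mathcal E'(g_{j-1}).$$

Suppress $j,p$ and the gate, and consider the Bregman divergences

$$B^\pm=E^\pm(v^\pm)-E^\pm(v^0)-\langle\nabla_vE^\pm(v^0),v^\pm-v^0\rangle.$$

Let $B_j$ be their average over $p$ and the signs. Strong convexity gives $\|v^\pm-v^0\|^2\le4B^\pm$.

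The joint Bregman divergence of $E^\pm$ from $(v^0,g_{j-1})$, evaluated at $(v^\pm,g)$, is a nonnegative $50$-smooth function of $g$. Its squared derivative is therefore at most $100$ times its value. At $g=g_{j-1}$ this reads $|\partial_gE^\pm(v^\pm)-\partial_gE^\pm(v^0)|^2\le100B^\pm$. Averaging gives

$$\|\mathbf v_j-\mathbf v_j^0\|\le2\sqrt{B_j},\qquad|d_j|\le10\sqrt{B_j}.\tag{8}$$

Let $r_p=\nabla_vE^+(v^0)=-\nabla_vE^-(v^0)$ and $\mathbf r=(r_p)_p$. In variant I, $\mathbf r=0$. In variant II, (5) gives $\|r_p\|\le3+2m\le5m$, so $\|\mathbf r\|/R\le\lambda$. In both variants, optimality gives

$$\nabla_vE^\pm(v^\pm)=-\lambda\sqrt Nx_{j,p}\pm Rs_{j,p},\qquad\nabla_{s_{j,p}}W=s_{j,p}+\frac R{2N}(v^+-v^-).$$

Average the inequalities $B^\pm\le\langle\nabla_vE^\pm(v^\pm)-\nabla_vE^\pm(v^0),v^\pm-v^0\rangle$ to obtain

$$B_j\le-\lambda\langle x_j,\mathbf v_j-\mathbf v_j^0\rangle+\langle s_j-\mathbf r/R,\,\nabla_{s_j}W-s_j\rangle.$$

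The last term is at most $\frac14\|\nabla_{s_j}W-\mathbf r/R\|^2\le\lambda^2$. In variant III the inequality holds without this term, because the common maximizer satisfies $\nabla_vE(v^\pm)=-\lambda\sqrt Nx_{j,p}$. In every variant, then, $B_j\le2\lambda\|x_j\|\sqrt{B_j}+\lambda^2$, and so

$$\sqrt{B_j}\le\lambda(2\|x_j\|+1).\tag{9}$$

*Step 2: the primal equations.* Put $z_j=\mathbf v_j+\nabla_{x_j}W/\lambda$. Danskin's theorem gives

$$\frac{\rho_j}\lambda x_j=z_j+\pi_j\nabla q_j(x_j),$$

where $\pi_M=0$ and $\pi_j=\Gamma'(q_j(x_j))(250+d_{j+1}/\lambda)$ for $j<M$. By (8) and (9),

$$\|z_j-\mathbf v_j^0\|\le\tfrac18+2\lambda(2\|x_j\|+1).\tag{10}$$

For $j<M$, concavity of $q_j$ gives

$$q_j(x_j)\ge q_j(z_j)+\pi_j\|\nabla q_j(x_j)\|^2.\tag{11}$$

*Step 3: backward induction.* We show that $\pi_j\ge0$ and $\|z_j-\mathbf v^0_j\|\le\frac14$ for all $j$. Suppose $\pi_j\ge0$, as holds for $j=M$.

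If $\pi_j>0$, then $q_j(x_j)\le\frac14$. Also $-q_j(z_j)\le\frac18+\frac98\|z_j\|$, so (11) yields $\pi_j\|\nabla q_j(x_j)\|\le\frac37+\frac97\|z_j\|$. Thus $\|x_j\|\le1+3\|z_j\|$, and this also holds when $\pi_j=0$.

Combining this with (7), (10) and $\lambda\le1/400$ gives $\|x_j\|\le12$. Then (10) gives $\|z_j-\mathbf v_j^0\|\le\frac14$. Equations (8) and (9) give $|d_j|\le250\lambda$, so $\pi_{j-1}\ge0$ if $j>1$.

*Step 4: forward induction.* If $g_{j-1}=1$, then (7) and Step 3 give

$$q_j(z_j)\ge1-\frac{\sqrt{10}}8-\frac9{32}>\frac14.$$

For $j<M$, (11) then implies $g_j=1$. Starting from $g_0=1$, we reach $q_M(z_M)>0$. Since $x_M=\lambda z_M$, this gives $\langle\mathbf u_M,x_M\rangle>\|x_M\|/8$. ∎

## Appendix C. Unrestricted Oracle Lower Bounds

In variant I, assume that all available steps satisfy

$$\gamma+1/\sigma\ge1/(\ell\theta),\tag{12}$$

and let $K=\min\{m,\,1+\lceil\sqrt{32\ell\theta}\rceil\}$. In variants II and III, allow all steps and let $K=1$. Assume $Nm\ge256K$, and set

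$$T=\Big\lfloor\frac{Nm}{256K}\Big\rfloor,\qquad\delta=\frac1{96m^{5/2}},\qquad D=m+\Big\lceil\frac{300MNm(2MT+1)}{\delta^2}\Big\rceil.$$

### C.1 The Ideal Transcript

We extend the algorithm's rules measurably to all histories and run it against an ideal oracle for at most $MT$ queries. Queries $(J-1)T+1,\dots,JT$ form *phase $J$*. At the start of this phase, all axes of stages $j<J$ are revealed, and no others.

Illegal queries and queries to the extra component are answered without using any axis. Consider a legal query to $f_{p,\pm}$ when the first $r$ axes of path $(J,p)$ are revealed. We reveal its axes up to the following index $r'$.

- In variant I, $r'=\min\{m,r+K\}$.
- In variants II and III, $r'$ is the least index at least $r$ with $r'=m$ or $a^\pm_{r'}=0$.

In each case $r'\le r+K$. We answer with the censored component in which the following are set to zero: the gates $g_j$ for $j\ge J$, all edges of stages $j>J$, and the edges $k\ge r'$ of stage $J$. This component depends only on revealed axes. During phase $J$, at most $Nm/256$ axes of stage $J$ are revealed.

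Call a point *blind* if every unrevealed $u_{j,p,k}$ has projection of norm at most $\delta$ onto $\operatorname{span}\{x_{j,p},s_{j,p},y_j\}$. For the output we take $y=0$. At a blind point, splitting $\mathbf u_j$ into revealed and unrevealed parts gives

$$\langle\mathbf u_j,x_j\rangle\le\big(\tfrac1{16}+\sqrt m\,\delta\big)\|x_j\|\le\tfrac18\|x_j\|\qquad(j\ge J).\tag{13}$$

### C.2 Localization of the Exact Response

**Lemma 9 (Finite propagation).** *Suppose that the center is blind before the new axes are revealed, and that the censored response is blind afterward. Then the actual and censored components agree near that response, and the two oracles give the same answer.*

**Proof.** *Gates and later edges.* By (13), $q_j<0$ at the response for $j\ge J$, so these gates vanish nearby. For $v=y_j^+/R$, every unrevealed axis of stage $j$ satisfies $m|t_k(v)|\le w(v)/4$. Thus every edge between two unrevealed axes has a strictly negative argument. So does edge $0$ in each stage $j>J$.

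Only edge $r'$ of stage $J$ remains, and only if $r'<m$. In variants II and III its weight is zero. Consider variant I, so that $r'=r+K$ and $K\ge1+\sqrt{32\ell\theta}$. Write $v=y_J^+/R$ and $w=w(v)$. It suffices to prove

$$m\,t_{r'}(v)\le w/4,\tag{14}$$

since edge $r'$ then has argument at most $-w/2$. If $\sigma=0$, this follows from blindness of the center. Let $\sigma>0$.

*Eliminating the primal blocks.* In the censored problem, stationarity gives

$$x^+_{J,p}=\frac{\bar x_{J,p}+\gamma\beta y_J^+}{1+\gamma\rho_J},\qquad s^+_{J,p}=\frac{\bar s_{J,p}\mp\gamma y_J^+}{1+\gamma}.$$

Substitute these into the stationarity equation for $y_J$ and use (5). We obtain

$$(\tau+R^2\nu)(v-z)=\sqrt m\sum_k(\phi_{k-1}-\phi_k)u_{J,p,k},\qquad\nu=\frac1\sigma+\frac\gamma{1+\gamma}+\frac{\gamma\beta^2}{1+\gamma\rho_J},\tag{15}$$

for some $z\in\operatorname{span}\{\bar x_{J,p},\bar s_{J,p},\bar y_J\}$. Here the $\phi_k\in[0,1]$ are the censored forces, so $\phi_{r'}=0$.

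Put $h=m^2/(\tau+R^2\nu)$. By (12) and $\gamma\le1$, we have $h\le1/\nu\le2\ell\theta$. Equation (15) also gives $\|z\|\le\|v\|+2m\le24mw$. Blindness of the center therefore yields $m|t_k(z)|\le w/4$ for $k>r$. Taking coordinates in (15) gives

$$\big|m\,t_k(v)-h(\phi_{k-1}-\phi_k)\big|\le w/4\qquad(r<k\le r').\tag{16}$$

*The last retained edge carries no force.* Suppose $\phi_{r'-1}>0$. Then (16) gives $mt_{r'}\ge-w/4$. An edge $k\ge1$ with positive force satisfies $mt_k>mt_{k+1}+w$. Induction on $l=1,\dots,K-1$, using (16), therefore gives

$$m\,t_{r'-l}\ge\big(l-\tfrac14\big)w,\qquad h(\phi_{r'-l-1}-\phi_{r'-l})\ge\big(l-\tfrac12\big)w.$$

The second inequality keeps the next force positive, so the induction continues. Summing over $l$ gives

$$h\ge h\phi_r>\tfrac12(K-1)^2w\ge2\ell\theta,$$

a contradiction. Hence $\phi_{r'-1}=0$, and (16) proves (14).

All removed gates and edges thus vanish near the censored response. That point is stationary for the actual problem (4), so it is the actual response by Lemma 6. The values and gradients agree as well. ∎

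### C.3 Expected Cost

**Proposition 10.** *Suppose that an algorithm achieves $\|\nabla V\|\le\lambda/12$ with probability at least $2/3$ for every choice of axes. Then its expected cost is at least $MNm/(1024K)$ for some fixed choice.*

**Proof.** In the ideal run, the seed and the revealed axes determine which axis is revealed next. Conditionally on these data, each unrevealed axis is therefore uniform on the unit sphere of a subspace of dimension at least $D-m$. Its expected squared projection onto a given space of dimension at most three is at most $3/(D-m)$.

We test blindness at the centers, the responses and the output. There are at most $2MT+1$ such points, each determined by the data available when it is tested. By Markov's inequality and a union bound over at most $MNm$ axes, all tests succeed with probability at least $0.99$. This computation does not condition on earlier tests.

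On this event, Lemma 9 shows inductively that the real and ideal transcripts coincide. If the algorithm also stops within $MT$ queries, then (13) and Lemma 8 show that it fails. It must therefore make more than $MT$ queries with probability at least $\frac23-0.01>\frac12$. Since $T\ge Nm/(512K)$, averaging over the axes proves the claim. ∎

## Appendix D. The Lower Bounds for Every Condition Number

**Proof of Theorem 1 and the lower bound in Theorem 3.**

*Scaling.* Let $\kappa\ge\kappa_0$, where $\kappa_0$ is a large universal constant. Take $R=\sqrt{\kappa/(2\ell)}$ and $b=36\ell\varepsilon/(L\lambda)$, and replace each component $f$ by $(L/\ell)b^2f(\cdot/b)$.

The scaled components are $L$-smooth and $\mu$-strongly concave, and the barrier $\lambda/12$ becomes $3\varepsilon$. By Lemma 7, the gap is at most $C(\varepsilon^2/L)(1+(M-1)/\lambda)$, and $\|\nabla F(0)\|^2\le C\varepsilon^2$. Thus (3) holds for $M=1+\lfloor c\lambda S\rfloor$ and sufficiently large $S_0$. For this choice,

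$$MN\ge c\big(n+\min\{n,\sqrt{n\kappa}\}S\big).$$

Steps $(\gamma,\sigma)$ correspond to normalized steps $(L\gamma/\ell,L\sigma/\ell)$, which satisfy (12).

*The three variants.* Proposition 10 gives the following bounds.

- If $N\ge256$, variant I applies because $K\le m$. Since $m/K\ge c\sqrt{1+\kappa/(1+\theta)}$, the cost is at least $c\,\mathcal R(1+\theta)$.
- If $\kappa\ge C_1n$ for a large universal $C_1$, variant II has $m\ge256$. The cost is at least $c\sqrt{n\kappa}\,S\ge c\,\mathcal R(n)$, for every menu.
- Variant III has $m\ge256$ for large $\kappa_0$. The cost on $\mathcal F_2$ is at least $c\,\mathcal R(1)$, for every menu.

Take $\kappa_0\ge512C_1$. If $N<256$, the second bound applies and $\mathcal R(n)\asymp\mathcal R(\vartheta)$. If $N\ge256$, the first bound suffices unless $\vartheta=n$ and $\kappa\ge C_1n$, and then the second applies. This proves both lower bounds for $\kappa\ge\kappa_0$.

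*Bounded condition numbers.* Let $1\le\kappa<\kappa_0$. Take the hard family in $\mathcal F_1$ for the menu of all steps, with condition number $\kappa_0$ and smoothness $L'=L/(2\kappa_0)$. Its functions $V_i$ are $L'(1+\kappa_0)$-smooth, hence $L$-smooth. Define

$$\tilde f_i(x,y)=V_i(x)-\tfrac L2y^2,\qquad y\in\mathbb R,$$

where $x$ now denotes the whole primal variable. Smoothness gives $\|\nabla V(0)\|^2\le2L\Delta$. These components therefore form an instance of $\mathcal F_1$, and of $\mathcal F_2$ for even $n$, with the same value function.

Because of the cosine coordinate, the legal steps for $\tilde f_i$ and $f_i$ coincide. One $(\gamma,\infty)$ query to $f_i$ gives the primal response for $\tilde f_i$, together with $V_i$ and $\nabla V_i$ there. The dual response for $\tilde f_i$ is explicit. After increasing $S_0$, the bound already proved gives cost at least $c(n+\sqrt nS)$. This is the order of $\mathcal R(\vartheta)$ for every $\vartheta$ when $\kappa<\kappa_0$. ∎

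## Appendix E. Matching Upper Bounds Including Initialization

Symbols in this appendix are local. Dividing the objective by $L$, we may assume $L=1$. The maximizer $y_i^*(x)$ is then $\kappa$-Lipschitz. Hence $V_i$ is $(1+\kappa)$-smooth, and $V_i+\frac12\|\cdot\|^2$ is convex. For a random vector, write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. We use two published results.

**Fact A** (Allen-Zhu, 2018, Theorem 2.1). Consider the average of $n$ convex $\Lambda$-smooth functions plus a known $2$-strongly convex quadratic. For $\zeta\le\frac12$, Katyusha reduces the expected objective gap by the factor $\zeta$ with $O((n+\sqrt{n\Lambda})\log(1/\zeta))$ component gradients.

**Fact B** (Nesterov's method; d'Aspremont et al., 2021, Chapter 4). Let $G$ be $2$-smooth and $\nu$-strongly convex with minimizer $\bar w$, and let $q=\sqrt{\nu/2}$. From any state $(u,v)$, the step

$$w=\frac{u+qv}{1+q},\qquad u^+=w-\tfrac12\nabla G(w),\qquad v^+=(1-q)v+qw-\frac q\nu\nabla G(w)$$

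multiplies $\Psi=G(u)-G(\bar w)+\frac\nu2\|v-\bar w\|^2$ by at most $1-q$.

### E.1 Proximal Responses as Gradients

**Lemma 11 (Change of representation).** *There are functions $h_i(x,w)$ whose gradients cost one query, and numbers $\varkappa,\Lambda\ge1$ with $\varkappa\le16(1+\kappa/\vartheta)$ and $\varkappa\Lambda\le16\kappa$, such that:*

1. *$h_i(x,\cdot)$ is $1/\varkappa$-strongly concave with maximum $V_i(x)$, and its maximizer $w_i^*(x)$ is $C\kappa$-Lipschitz.*
2. *$h_i+\|x\|^2+\|w\|^2$ is jointly convex, and $h_i$ is jointly $C\Lambda$-smooth.*
3. *With $n$ queries one can find points $w_{0,i}$ satisfying $\frac1n\sum_i\|w_{0,i}-w_i^*(0)\|^2\le2n\kappa^2\Delta$.*

**Proof.** Strong concavity and (3) give $\frac1n\sum_i\|y_i^*(0)\|^2\le2n\kappa^2\Delta$. If $\vartheta\le8$, take $h_i=f_i$, $\varkappa=\kappa$, $\Lambda=1$ and $w_{0,i}=0$.

Otherwise choose a pair in the menu with effective step $\theta_0\ge\vartheta/2$. Put $\alpha=\sqrt\gamma$ and $\beta=1/\sqrt\sigma$. Then $\alpha^2+\beta^2=1/\theta_0\le\frac14$, so the pair is legal. Set

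$$\varkappa=5+2\kappa/\theta_0,\qquad\Lambda=1+\min\{\kappa,2\theta_0\},$$

which satisfy the stated inequalities. Drop the index $i$, write $w=(a,b)$, and define

$$h(x,w)=\min_d\max_y\Big[f(x+\alpha d,y)+\tfrac12\|d\|^2-\langle a,d\rangle-\tfrac12\|b-\beta y\|^2\Big].$$

The bracket is strongly convex–strongly concave. With $e=b-\beta y$, its saddle point is characterized by

$$a=d+\alpha\nabla_xf,\qquad\nabla_yf=-\beta e,\tag{17}$$

where the gradients are taken at $(x+\alpha d,y)$. This point is the oracle's response at the center $(x+\alpha a,b/\beta)$; the dual center is irrelevant if $\beta=0$. Danskin's theorem gives $\nabla h=(\nabla_xf,-d,-e)$, which one query determines.

*Part 1.* Fix $x$, and let a dot denote the difference of a quantity between two values of $w$. The function $f+\frac12\|x\|^2+\frac\mu2\|y\|^2$ is convex–concave. Monotonicity of its saddle operator and (17) give

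$$\langle\dot d,\dot a\rangle+\langle\dot e,\dot b\rangle\ge\tfrac34\|\dot d\|^2+\|\dot e\|^2+\mu\|\dot y\|^2.$$

Also $\|\dot a\|\le\frac54\|\dot d\|+\alpha\|\dot y\|$ and $\|\dot b\|\le\|\dot e\|+\beta\|\dot y\|$. Hence $\|\dot w\|^2$ is at most $\varkappa$ times the right side above, which proves strong concavity.

At $w^*(x)=(\alpha\nabla V_i(x),\beta y_i^*(x))$, equations (17) hold with $y=y_i^*(x)$ and $d=e=0$. This point is therefore the maximizer, and the maximum is $V_i(x)$.

*Part 2.* Let $\chi(x',b)=\max_y[f(x',y)-\frac12\|b-\beta y\|^2]$. Then $\chi+\frac12\|x'\|^2+\frac12\|b\|^2$ is convex. Since $\alpha^2\le\frac14$, the quadratic form

$$\|x\|^2+\|a\|^2+\tfrac12\|d\|^2-\langle a,d\rangle-\tfrac12\|x+\alpha d\|^2$$

is nonnegative, hence convex. Partial minimization over $d$ shows that $h+\|x\|^2+\|w\|^2$ is convex.

The function $\chi(\cdot,b)$ is $(1+\min\{\kappa,\sigma\})$-smooth, and minimizing over $d$ preserves this upper curvature bound. For $\gamma>0$, substituting $x'=x+\alpha d$ also writes $h(\cdot,w)$ as a minimum of quadratics with curvature $1/\gamma$. Its curvature is therefore at most $\Lambda$. A convex function that is smooth in each of two blocks is jointly smooth with at most twice the larger constant. This proves part 2.

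*Part 3.* Take $w_{0,i}=(\alpha\nabla_xf_i(0,0),0)$. Then $\|w_{0,i}-w^*_i(0)\|\le\|y_i^*(0)\|$. ∎

### E.2 One Proximal Step on the Value Function

Give $\mathbf w=(w_i)_i$ the norm $\|\mathbf w\|^2=\frac1n\sum_i\|w_i\|^2$. Let $x_z$ and $\mathcal M(z)$ be the minimizer and minimum of $V+2\|\cdot-z\|^2$.

**Lemma 12 (Relative accuracy).** *Given $z$, $\mathbf w_0$ and $\zeta\in(0,\frac12]$, put $\varrho=\|z-x_z\|+\|\mathbf w_0-\mathbf w^*(z)\|$. With $O(n\sqrt{1+\kappa/\vartheta}\,\log^2(\kappa/\zeta))$ queries, one can compute $(x,\mathbf w)$ such that*

$$\mathbb E\big(\|x-x_z\|+\|\mathbf w-\mathbf w^*(x)\|\big)^2\le\zeta^2\varrho^2.$$

**Proof.** Let $\Pi$ denote factors bounded by a universal polynomial in $\kappa$. Define

$$G(\mathbf w)=-\min_x\Big[\frac1n\sum_ih_i(x,w_i)+2\|x-z\|^2\Big],$$

and let $x(\mathbf w)$ be the inner minimizer, which is $\Pi$-Lipschitz. By Lemma 11, $G$ is $1/\varkappa$-strongly convex and $\|\mathbf w\|^2-G$ is convex, so $G$ is $2$-smooth. Its minimizer is $\bar{\mathbf w}=\mathbf w^*(x_z)$, and $x(\bar{\mathbf w})=x_z$. Its gradient is $-(\nabla_wh_i(x(\mathbf w),w_i))_i$.

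Apply Fact A, started at $z$, to the functions $h_i(\cdot,w_i)+\|\cdot-z\|^2$ and the quadratic $\|\cdot-z\|^2$. With $O((n+\sqrt{n\Lambda})\log(\kappa/\zeta'))$ queries, it gives $\hat x$ such that $\|\hat x-x(\mathbf w)\|_{L^2}\le\zeta'\|z-x(\mathbf w)\|$. Another $n$ queries give $\nabla G(\mathbf w)$ with conditional $L^2$ error at most $\zeta'\Pi(\varrho+\|\mathbf w-\bar{\mathbf w}\|)$.

Run Fact B from $u=v=\mathbf w_0$ with these estimates. Since $\Psi$ is nonnegative and $2$-smooth, $\sqrt\Psi$ is $1$-Lipschitz. Each query point lies within $\Pi\sqrt\Psi$ of $\bar{\mathbf w}$. By Minkowski's inequality, $\psi_k=(\mathbb E\Psi_k)^{1/2}$ satisfies

$$\psi_0\le\Pi\varrho,\qquad\psi_{k+1}\le(1-q/2)\psi_k+\zeta'\Pi(\varrho+\psi_k).$$

Take $\zeta'=\zeta(2\kappa)^{-C}$ with $C$ large. Then $\psi_k\le\Pi[(1-q/4)^k+\zeta']\varrho$. After $k=O(\sqrt\varkappa\log(\kappa/\zeta))$ steps, return the current query point and its $\hat x$. Their $L^2$ error is at most $\Pi(\psi_k+\zeta'\varrho)\le\zeta\varrho$.

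The cost follows from $\sqrt\varkappa\,(n+\sqrt{n\Lambda})\le Cn\sqrt{1+\kappa/\vartheta}$, which uses $\varkappa\Lambda\le16\kappa$ and $\vartheta\le n$. ∎

### E.3 Large Condition Numbers

Start at $z_0=0$ with $\mathbf w_0$ from Lemma 11. Obtain $(z_{t+1},\mathbf w_{t+1})$ from $(z_t,\mathbf w_t)$ by Lemma 12, with $\zeta=1/(8\sqrt n\kappa^2)$. Let $r_t=\|z_t-x_{z_t}\|_{L^2}$, let $e_{t+1}$ be the $L^2$ error of this call, and put $e_0^2=2n\kappa^2\Delta$. Then $e_{t+1}\le\zeta(r_t+e_t)$, so

$$\sum_{t=1}^Te_t^2\le4\zeta^2\Big(e_0^2+\sum_{t<T}r_t^2\Big).$$

Using $x_{z_t}$ in the definition of $\mathcal M(z_{t+1})$ gives $\mathbb E\mathcal M(z_{t+1})\le\mathbb E\mathcal M(z_t)-2r_t^2+2e_{t+1}^2$. Together these inequalities imply

$$\sum_{t<T}r_t^2\le\Delta,\qquad\sum_{t=1}^Te_t^2\le\frac\Delta{4\kappa^2}.$$

Since $\nabla V(x_z)=4(z-x_z)$ and $V$ is $2\kappa$-smooth,

$$\sum_{t=1}^T\mathbb E\|\nabla V(z_t)\|^2\le25\Delta.\tag{18}$$

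Take $T=\lceil25S\rceil$ and return a uniformly random iterate among $z_1,\dots,z_T$. This proves Theorem 2 for $\kappa\ge n$.

### E.4 Small Condition Numbers

Let $\kappa<n$. Perform one step of the preceding method and set $x_0=z_1$. Equation (18) and $6\kappa$-smoothness of $V+2\|\cdot\|^2$ give

$$\mathbb E\|\nabla V(x_0)\|^2\le25\Delta,\qquad\mathbb EV(x_0)-\inf V\le\Delta+3\kappa e_1^2\le2\Delta.$$

Set $\eta=1/(8\sqrt{n\kappa})$, $\delta=\varepsilon/(16n)$ and $T=\lceil24S/\eta\rceil$. Let $G_i(x)$ denote an evaluation of $\nabla V_i(x)$ with error at most $\delta$. Start with $g_0=\frac1n\sum_iG_i(x_0)$, and iterate $x_{t+1}=x_t-\eta g_t$ with

$$g_{t+1}=\begin{cases}\frac1n\sum_iG_i(x_{t+1})&\text{with probability }1/n,\\g_t+G_i(x_{t+1})-G_i(x_t)&\text{otherwise, for a uniform index }i.\end{cases}$$

*Accuracy.* Let $D_i=\nabla V_i(x_{t+1})-\nabla V_i(x_t)$. Cocoercivity of the gradient of $V_i+\frac12\|\cdot\|^2$ gives

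$$\|D_i\|^2\le-\eta\kappa\langle D_i,g_t\rangle+2\kappa\eta^2\|g_t\|^2.$$

Since $\eta\kappa\le\frac18$, it follows that

$$\eta\kappa\|g_t+D_i\|^2+\|D_i\|^2\le\eta\kappa(1+4\eta)\|g_t\|^2.$$

Put $N_t=\|\nabla V(x_t)\|^2$ and $Z_t=\|g_t-\nabla V(x_t)\|^2+\eta\kappa\|g_t\|^2$. An exact recursive update adds at most $\frac1n\sum_i\|D_i\|^2$ to the expected squared estimation error. With exact evaluations in this step, the conditional mean of $Z_{t+1}$ would therefore be at most

$$\big(1-\tfrac1n\big)\big(Z_t+4\eta^2\kappa\|g_t\|^2\big)+\tfrac{\eta\kappa}nN_{t+1}.$$

The evaluation errors change $\sqrt{Z_{t+1}}$ by at most $\sqrt8\,\delta$. Young's inequality with parameter $1/(2n)$ then gives

$$\mathbb EZ_{t+1}\le\big(1-\tfrac1{2n}\big)\mathbb EZ_t+4\eta^2\kappa\,\mathbb E\|g_t\|^2+\tfrac{2\eta\kappa}n\mathbb EN_{t+1}+24n\delta^2.$$

Also $Z_0\le2\delta^2+2\eta\kappa N_0$. With all sums taken over $t<T$, we obtain

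$$\sum\mathbb EZ_t\le\frac{2\Delta}\eta+\frac18\sum\mathbb E\|g_t\|^2+\frac12\sum\mathbb EN_t+52n^2\delta^2T.$$

Smoothness gives $V(x_{t+1})\le V(x_t)-\frac\eta2(N_t+\frac34\|g_t\|^2-Z_t)$. Telescoping yields

$$\sum\mathbb E\big(N_t+\|g_t\|^2\big)\le\frac{12\Delta}\eta+104n^2\delta^2T\le T\varepsilon^2.\tag{19}$$

A uniformly random iterate among $x_0,\dots,x_{T-1}$ has the required accuracy.

*Cost.* There are at most $n+3T$ evaluations in expectation. To compute $G_i(x)$, apply Fact B to $-h_i(x,\cdot)$, starting from the last accepted $w_i$. Stop when $\|\nabla_wh_i\|\le\delta/(C\varkappa\Lambda)$, and return $\nabla_xh_i$. This certifies that both the gradient error and $\|w_i-w_i^*(x)\|$ are at most $\delta$. From starting distance $\varrho$, the evaluation costs $O(\sqrt\varkappa\log(2\kappa(1+\varrho/\delta)))$, which is at most

$$C\sqrt\varkappa\Big(\log(2n\kappa)+\frac{(\varrho-\delta)_+}{n\varepsilon}\Big).$$

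Perform the evaluations for each index in their order along the trajectory. By Lemma 11(1) and (19), the expected sum of $(\varrho-\delta)_+$ over all evaluations is at most

$$ne_1+Cn\kappa\eta\sum_{t<T}\mathbb E\|g_t\|\le CnT\varepsilon.$$

The evaluations therefore cost $O(\sqrt\varkappa\,(n+T)\log(2n\kappa))$ in expectation. Adding the initial proximal step proves Theorem 2. ∎

For the upper bound in Theorem 3, average each pair of components. This gives an instance of $\mathcal F_1$ with $n/2$ components and the same $F$, whose gradients cost two queries each. Theorem 2 with the menu $\{(0,0)\}$ completes the proof. ∎
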